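# TRUNCATED STATISTICS WITH ONE ROUND OF QUERIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how adaptively a learner must query a survival set $S$ of mass at least $\alpha$ in order to learn from samples truncated to $S$. The oracle efficient algorithm of Karatapanis et al. (2025) chooses new queries after every gradient step. We show that for every $k$-dimensional exponential family, a single batch of $\widetilde O(k/(\alpha\epsilon))$ membership queries suffices to learn the truncated density to squared Hellinger error $\epsilon$. No smoothness or strong convexity is needed, and no number of rounds improves this bound beyond logarithmic factors.

We also give tight bounds in two settings where adaptivity does help. If the output must belong to the family, a sample efficient one-round learner for Gaussians needs $\alpha^{-4\pm o(1)}$ queries. For finite families of size $e^k$, the optimal number of queries in $R$ rounds is $\widetilde\Theta\big(\frac k\alpha\epsilon^{-1-1/(F_{R+2}-1)}\big)$, where $F_j$ is the $j$-th Fibonacci number.

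## 1 INTRODUCTION

In truncated statistics, a draw from a population $p^*$ is recorded only if it lands in a survival set $S$. If $S$ is arbitrary and unknown, samples alone cannot separate the population from the truncation (Daskalakis et al., 2018), so the learner is given a membership oracle for $S$. Daskalakis et al. (2018) and Lee et al. (2023) learn Gaussians and exponential families in this model. Karatapanis, Kontonis and Tzamos (2025) reduced the number of oracle calls from super-polynomial to nearly linear in the inverse survival mass. Their motivation was that a call may stand for a questionnaire or a physical experiment.

**Rounds of queries** Questionnaires and experiments are run in batches, and waiting for a batch can cost more than enlarging it. The algorithms above are sequential. They query points drawn from the current model, take a gradient step, and repeat. Karatapanis et al. also widen their search region in stages, so that the current model never gives $S$ too little mass. This suggests that earlier answers are needed to keep later queries from being wasted.

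> *Does oracle efficiency require adaptivity? How many membership queries are needed if they must be submitted in one batch, or in a few?*

### 1.1 OUR CONTRIBUTIONS

Let $\mathcal F$ be a known family of densities, and write $p^S=p\mathbb 1_S/p(S)$. An instance consists of $p^*\in\mathcal F$ and a measurable set $S$ with $p^*(S)\ge\alpha$. We write $q=(p^*)^S$ and $H^2(P,Q)=\int(\sqrt P-\sqrt Q)^2$. The parameters $\alpha,\epsilon\in(0,1/2]$ are known.

**Definition 1.1** ($R$-round learner). *An $R$-round learner draws a bounded number of samples from $q$ and submits $R$ batches of membership queries. Each batch may depend on the samples and on the answers to earlier batches. The learner outputs a density $\hat p$. It has error $\epsilon$ if, on every instance, $H^2(q,\hat p^S)\le\epsilon$ with probability at least 99%. It is proper if $\hat p\in\mathcal F$.*

As in Karatapanis et al., the hypothesis is compared with the target after truncation. An exponential family consists of densities $p_\theta=\exp(\theta^\top T-A(\theta))$, $\theta\in\Theta\subseteq\mathbb R^k$, with respect to some base measure. Their main theorem makes the following assumption.

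**Definition 1.2** ($\kappa$-conditioned family). *An exponential family is $\kappa$-conditioned if $\lambda I\preceq\nabla^2A(\theta)\preceq LI$ for all $\theta\in\Theta=\mathbb R^k$, where $L/\lambda\le\kappa$.*

(They take $\Theta=\{A<\infty\}$ to be open, and a bounded Hessian then forces $\Theta=\mathbb R^k$.) Our main result says that one round is as good as any number of rounds, even without this assumption.

**Theorem 1.3** (One round suffices).

*(a) Every $k$-dimensional exponential family has a one-round learner with error $\epsilon$ that uses $\widetilde O(k/(\alpha\epsilon))$ queries and $\widetilde O(k^2/\epsilon)$ samples.*

*(b) For a $\kappa$-conditioned family, one round of $\widetilde O(\kappa^3k/(\alpha\epsilon))$ queries and $\widetilde O(\kappa^3k/\epsilon)$ samples give $\mathrm{KL}(q\|\hat p^S)\le\epsilon$ with probability at least 99%.*

*(c) For $k\ge2$, $\alpha\le1/4$ and $\epsilon\le1/300$, some exponential family of dimension at most $k$ requires $\Omega(k/(\alpha\epsilon))$ queries, whatever the numbers of rounds and samples.*

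Our hypothesis is a member of the family, rescaled and capped from above, so it is improper. This is necessary already for Gaussians with identity covariance. For them, a nearly linear dependence on $1/\alpha$ is achieved properly with many rounds by Karatapanis et al., and improperly with one round by Theorem 1.3(b). Asking for both changes the exponent to four.

**Theorem 1.4** (Proper learning in one round). *Let $\mathcal F=\{\mathcal N(\theta,I_k)\}$, fix $\epsilon\le1/100$, and let $\alpha\to0$.*

*(a) There is a proper one-round learner with error $\epsilon$ that uses $\mathrm{poly}(k,\log(1/\alpha))$ samples and $k\alpha^{-4-o(1)}$ queries.*

*(b) For every $\gamma>0$ there are $c,C>0$ such that, if $k\ge C\log(1/\alpha)$, every proper one-round learner with error $\epsilon$ and at most $\alpha^{-c}$ samples makes at least $\alpha^{-4+\gamma}$ queries.*

In untruncated learning, the dimension can be replaced by the logarithm of the number of hypotheses, which is how one exploits sparsity. Here that replacement costs rounds. Let $F_1=F_2=1$ and $F_{j+1}=F_j+F_{j-1}$, and put
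$$e_R=1+\frac1{F_{R+2}-1},\qquad\text{so that}\qquad (e_1,e_2,e_3,e_4,e_5,\dots)=\left(2,\tfrac32,\tfrac54,\tfrac87,\tfrac{13}{12},\dots\right).$$

**Theorem 1.5** (Finite families).

*(a) For $k\ge1$, every family of at most $e^k$ positive densities has an $R$-round learner with error $\epsilon$ that uses $\widetilde O(k/(\alpha\epsilon^{e_R}))$ queries and $\widetilde O(k/\epsilon)$ samples.*

*(b) Let $\epsilon\le1/300$, $k\ge\log(1/\epsilon)$ and $\alpha\le1/(R+3)$. For some such family, every $R$-round learner with error $\epsilon$ makes*
$$\Omega\left(\frac{k}{\alpha\,\epsilon^{e_R}\,R\log(1/\epsilon)}\right)$$
*queries, whatever the number of samples.*

Thus $\Theta(\log\log(1/\epsilon))$ rounds are necessary and sufficient to reach $\widetilde O(k/(\alpha\epsilon))$ queries for finite families. The hard family consists of sparse parameter vectors in an exponential family of larger dimension.

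**Remark 1.6.** *These results concern samples, queries and rounds. We do not obtain polynomial running time: the query distribution in Theorem 1.3 is a mixture over a net of size $\exp(\widetilde O(k))$.*

### 1.2 OUR TECHNICAL CONTRIBUTION

Queries drawn from $p^*$ would be ideal, since at least an $\alpha$ fraction survive and the survivors follow $q$. The usual substitute is the member of the family fitted to the data while ignoring truncation. We fit a *mixture* of members instead. If the mixture $r$ maximizes $\mathbf E_q\log r$, first-order optimality gives $\mathbf E_q[p/r]\le1$ for every $p\in\mathcal F$. Hence
$$\mathbf E_q[q/r]\le1/\alpha .$$
As an importance sampling proposal for $q$, the mixture has the same guarantee as the unknown $p^*$, and it is found without any queries.

The mixture may still fall short of $p^*$ by a factor $t$ on a region of $q$-mass $1/t$. Our results differ in how such regions are handled.

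- In an exponential family, we weight the fit by leverage scores. Such a region then carries only about $k/t$ of the $k$ degrees of freedom, and its contribution to the gradient noise is small.
- In a finite family, the region can carry all the uncertainty, and later rounds must zoom in on it. The progress of a round involves three consecutive scales, which gives the Fibonacci recurrence.
- Where there are too few queries to check the hypothesis, we cap it. A proper learner cannot do this, and must search for parts of $S$ that contain no data.

### 1.3 RELATED WORK

Without an oracle, learning is possible for structured survival sets (Kontonis et al., 2019; Lee et al., 2024; Vári-Kakas and Wiedmer, 2026). We allow arbitrary sets. To our knowledge, rounds of membership queries have not been studied in truncated statistics. Thresholds of $\log\log$ rounds are familiar from parallel maximum finding (Valiant, 1975) and batched bandits (Perchet et al., 2016), where the exponents involve $2^R$.

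Several of our tools are known. The optimality condition for mixtures is classical (Lindsay, 1983). We enforce it with the Soft-Bayes update of Orseau et al. (2017), letting the learning rate depend on the point. Reusing one simulated sample throughout a likelihood optimization goes back to Geyer and Thompson (1992), and capped importance weights were analyzed by Ionides (2008). The leave-one-out bound on leverage scores is as in Cohen et al. (2015). Lemma 4.1 combines noise-contrastive estimation (Gutmann and Hyvärinen, 2010) with averaged Bayesian predictions (Yang and Barron, 1999). Randomly thinned survival sets appear in the impossibility result of Daskalakis et al. (2018).

#### 1.3.1 COMPARISON TO KARATAPANIS ET AL. (2025)

Their Theorem 3.4 reaches KL error $\epsilon$ with $\widetilde O(k/\epsilon^2)$ samples. With rejection sampling, it makes $\widetilde O(k/(\alpha\epsilon^2))$ membership queries.

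**Rounds:** Their algorithm needs a new round for every gradient step. Ours needs one round in total.

**Queries and samples:** Under their assumption and in their metric, Theorem 1.3(b) saves a factor $1/\epsilon$ in both.

**Assumptions:** Theorem 1.3(a) covers every exponential family, including Gaussians with arbitrary unknown covariance.

**Output and time:** Their learner is proper and runs in polynomial time. Theorem 1.4 shows that a sample efficient proper learner cannot match their query bound in one round.

## 2 PRELIMINARIES

Logarithms are natural, $C$ denotes a large absolute constant, and $\widetilde O$ hides polylogarithmic factors in $k,\kappa,1/\alpha,1/\epsilon$. We set $g^*=p^*/p^*(S)$ on the whole domain, so that $q=g^*\mathbb 1_S$ and $g^*\le p^*/\alpha$. A hypothesis with $\hat p(S)=0$ has error $2$. If a sample count is bounded only in expectation, we abort at 1000 times the bound.

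A *halfspace* is a set $\{x:w^\top T(x)>b\}$. Halfspaces have VC dimension at most $k+1$ and include all sets $\{p_\theta>Kp_{\theta'}\}$.

**Fact 2.1** (Relative approximation; Li et al., 2001). *Let $\mathcal E$ have VC dimension at most $v$, and let $\sigma,\gamma\in(0,1/2]$. Let $\hat P$ be the empirical measure of at least $Cv\log(1/\gamma)/(\sigma^2\gamma)$ draws from $P$. With probability at least $0.999$,*
$$|\hat P(E)-P(E)|\le\sigma(P(E)+\gamma)\quad\text{for all }E\in\mathcal E .$$
*For $\sigma=1/2$ this gives $\hat P\le2P+\gamma$ and $P\le2\hat P+\gamma$.*

### 2.1 CAPPED DENSITIES

For a function $g>0$ and an integrable *cap* $\rho\ge0$, define the capped error
$$\Delta_\rho(g)=\int_S\min(1,\rho/g)\,\big(\sqrt g-\sqrt{g^*}\big)^2 .$$

**Lemma 2.2** (Capped error). *Write $\Delta=\Delta_\rho(g)$.*

*(a) $\int_S(\sqrt{\min(g,\rho)}-\sqrt{g^*})^2\le\Delta+q(g^*>\rho)$. If $\hat p\propto\min(g,\rho)$, then $H^2(q,\hat p^S)\le4(\Delta+q(g^*>\rho))$.*

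*(b) $q\big(g/g^*\notin[\frac14,4]\text{ and }\min(g,g^*)\le4\rho\big)\le16\Delta$.*

*(c) $\int_{S\cap\{\rho>0\}}\min(g,\rho)^2/\rho\le4\Delta+16\,\mathbf E_q\min(1,g^*/\rho)$.*

*(d) $\mathbf E_q\big[\min(1,\log^2(g/g^*))\,\mathbb 1\{g^*\le\rho\}\big]\le7\Delta$.*

*Proof.* Let $J$ be the integrand of $\Delta$. We argue pointwise.

(a) If $g\le\rho$, the integrand on the left is $J$. If $g^*\le\rho<g$, then $J=(\sqrt\rho-\sqrt{g^*\rho/g})^2\ge(\sqrt\rho-\sqrt{g^*})^2$. If both $g$ and $g^*$ exceed $\rho$, the integrand on the left is at most $g^*$. For the second claim, use $\|u-v/\|v\|\|\le2\|u-v\|$, valid for a unit vector $u\in L^2(S)$.

(b) On this event $(\sqrt g-\sqrt{g^*})^2\ge\max(g,g^*)/4$. If $g\le4\rho$, this gives $J\ge g^*/16$. Otherwise $g^*\le4\rho<g$, and $J\ge\rho/4\ge g^*/16$.

(c) If $g\le4g^*$, the integrand is at most $16g^*\min(1,g^*/\rho)$. Otherwise it is at most $\min(g,\rho)\le4J$.

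(d) Let $f=\log(g/g^*)$. If $g^*\le\rho$, then
$$J\ge g^*\min(1,e^{-f})(e^{f/2}-1)^2=g^*(1-e^{-|f|/2})^2\ge g^*\min(1,f^2)/7.\qquad\square$$

### 2.2 FITTING A MIXTURE

**Lemma 2.3** (Weighted mixture). *Let $\mathcal M$ be a finite set of positive densities and let $\eta\ge0$ be a known function. From $n$ samples of $q$ one can compute a mixture $r$ of $\mathcal M$ such that, for every $p\in\mathcal M$,*
$$\mathbf E\,\mathbf E_q\min(1,\eta p/r)\le2\,\mathbf E_q\eta+\frac{2\log|\mathcal M|}{n}.$$

*Proof.* Start with uniform weights $\pi_1$ on $\mathcal M$. On the $i$-th sample $x_i$, set
$$r_i=\sum_p\pi_i(p)\,p,\qquad \pi_{i+1}(p)=\pi_i(p)\,\frac{1+\eta(x_i)p(x_i)/r_i(x_i)}{1+\eta(x_i)} .$$
The weights still sum to one, so $\pi_{n+1}(p)\le1$. Taking logarithms,
$$\sum_{i\le n}\log\left(1+\frac{\eta(x_i)p(x_i)}{r_i(x_i)}\right)\le\log|\mathcal M|+\sum_{i\le n}\eta(x_i).$$
Take expectations, noting that $x_i$ is independent of $r_i$. Put $r=\frac1n\sum_ir_i$. The claim follows because $\log(1+c/r)$ is convex in $r$ for $c\ge0$, and $\min(1,y)\le2\log(1+y)$. $\square$

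## 3 LEARNING TRUNCATED DENSITIES IN ONE ROUND

This section proves Theorem 1.3(a) and (b). Part (c) is proved in Appendix B. Throughout, $n\ge3$ is a sample size that we fix at the end.

**Roadmap to the Proof:**

1. **Initialization:** We find $p_0\in\mathcal F$ whose log-ratio to $g^*$ is bounded on almost all of the data (Lemma 3.1).
2. **Queries:** We choose a query distribution $r$ and a cap $\rho$ from samples alone (Lemma 3.2).
3. **Optimization:** We run projected stochastic gradient descent (PSGD) on one batch of queries from $r$. The gradient noise is controlled by the capped error itself (Lemma 3.3).

### 3.1 FINDING A REFERENCE DENSITY

**Lemma 3.1** (Reference density). *One can find $p_0\in\mathcal F$ such that, with probability at least $0.999$,*
$$q\big(|\log(g^*/p_0)|>\Lambda\big)\le\frac1{1000n}$$
*in each of the following cases.*

*(a) For any exponential family, with $\Lambda=\log(8000n/\alpha^2)$ and $O(kn\log n)$ samples.*

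*(b) For a $\kappa$-conditioned family, with $\Lambda=14\kappa\log(4/\alpha)+\log(2000n)$ and $O(k)$ samples. In this case we also have $\mathbf E_q[g^*/p_0]\le(4/\alpha)^{14\kappa}$.*

*Proof.* Fix $\gamma\le1/16$ and $K=1/(\alpha\gamma)$. For every $p\in\mathcal F$, Markov's inequality gives
$$q(p>Kp^*)\le\alpha^{-1}p^*(p>Kp^*)\le\gamma .$$
Draw $O(k\log(1/\gamma)/\gamma)$ samples, with empirical measure $\hat q$, and assume the event of Fact 2.1 for halfspaces. Choose any $p_0\in\mathcal F$ with $\sup_{p\in\mathcal F}\hat q(p>Kp_0)\le3\gamma$. Such a density exists, since $p^*$ qualifies. Then $q(p^*>Kp_0)\le7\gamma$, and so
$$q\big(|\log(p^*/p_0)|>\log K\big)\le8\gamma .$$
Taking $\gamma=1/(8000n)$ proves (a).

For (b), take $\gamma=1/16$, and let $\theta_0,\theta^*$ be the parameters of $p_0,p^*$. The set $\{p_0\ge\alpha p^*/16\}$ has $p^*$-mass at least $\alpha/2$. By strong convexity,
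$$(\alpha/4)^{3/2}\le\int\sqrt{p_0p^*}=\exp\left(A\big(\tfrac{\theta_0+\theta^*}2\big)-\tfrac{A(\theta_0)+A(\theta^*)}2\right)\le e^{-\lambda\|\theta_0-\theta^*\|^2/8}.$$
By smoothness,
$$\int\frac{(p^*)^2}{p_0}=e^{A(2\theta^*-\theta_0)-2A(\theta^*)+A(\theta_0)}\le e^{L\|\theta_0-\theta^*\|^2}\le(4/\alpha)^{12\kappa}.$$
Hence $\mathbf E_q[g^*/p_0]\le(4/\alpha)^{14\kappa}$. Also $\mathbf E_q[p_0/g^*]=p_0(S)\le1$. Markov's inequality now bounds both tails. $\square$

### 3.2 CHOOSING THE QUERIES

Draw fresh samples $Z=(z_1,\dots,z_n)$, and write $f(Z)=(f(z_i))_{i\le n}$. Let $\phi=(T,1)$, let $\Phi$ be the matrix with rows $\phi(z_i)$, and let $V\subseteq\mathbb R^n$ be its column space. Our feasible region is
$$D=V\cap[-\Lambda,\Lambda]^n .$$

Let $X_0$ be the set of points $x$ for which $\Phi^\top a=\phi(x)$ has a solution of norm at most $1$. On $X_0$, let $a(x)$ be the shortest solution, and define the leverage $\eta(x)=\|a(x)\|^2$. Off $X_0$, put $a=0$ and $\eta=1$. On $X_0$ the entries of $a(x)$ sum to one, so $\eta\ge1/n$ everywhere. Every affine function $f$ of $T$ satisfies
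$$f(x)=\langle a(x),f(Z)\rangle\qquad\text{for }x\in X_0.\tag{1}$$

Consider the densities $p\in\mathcal F$ whose vectors $\log(p/p_0)(Z)$ lie in $2D$. Let $\mathcal M$ be a maximal subfamily whose vectors are more than $1$ apart. Comparing volumes in $V$ gives $|\mathcal M|\le(1+4\Lambda\sqrt n)^{k+1}$. Apply Lemma 2.3 to $\mathcal M$ and $\eta$, with $n$ fresh samples. The resulting mixture $r$ is our query distribution, and our cap is
$$\rho=\frac{r}{\alpha\eta}\,\mathbb 1_{X_0}.$$
Set $\zeta=Ck\log(n\Lambda)/n$. We will choose $n$ so that $\zeta$ is smaller than any required absolute constant.

**Lemma 3.2** (Good query distribution). *With probability at least $0.996$, the conclusion of Lemma 3.1 and the following all hold.*

*(i) The vector $u^*=\log(g^*/p_0)(Z)$ lies in $D$.*

*(ii) The empirical measure $\hat q_Z$ satisfies $\hat q_Z\le2q+\zeta$ on halfspaces.*

*(iii) $\mathbf E_q\eta\le\zeta$ and $\mathbf E_q\min(1,g^*/\rho)\le\zeta$. In particular, $q(g^*>\rho)\le\zeta$.*

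*Proof.* Lemma 3.1 fails with probability at most $0.001$. Given that lemma, (i) fails with probability at most $0.001$ by a union bound. The same bound holds for (ii) by Fact 2.1.

For (iii), append to $\Phi$ the row $\phi(x)$ of a fresh sample $x$, and consider the orthogonal projection onto the new column space. Its last diagonal entry is $\|a\|^2/(1+\|a\|^2)$ if $\Phi^\top a=\phi(x)$ has shortest solution $a$, and is $1$ if there is no solution. In both cases it is at least $\eta(x)/2$. The diagonal entries are exchangeable and sum to at most $k+1$. Therefore
$$\mathbf E\,\mathbf E_q\eta\le2(k+1)/n .$$

Suppose (i) holds. Since $\Lambda\ge\log(1/\alpha)$, the vector of $p^*$ lies in $2D$, so it is within distance $1$ of the vector of some $\tilde p\in\mathcal M$. By (1), $p^*\le e\tilde p$ on $X_0$. Hence, everywhere,
$$\min(1,g^*/\rho)\le\eta+e\min(1,\eta\tilde p/r).$$
By Lemma 2.3, the expectations of both quantities in (iii), restricted to the event (i), are $O(k\log(n\Lambda)/n)$. Markov's inequality finishes the proof. $\square$

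### 3.3 PSGD ON A FIXED BATCH

Condition on the event of Lemma 3.2. For $u\in D$, let $g_u=p_0e^{\langle a,u\rangle}$ and $\Delta(u)=\Delta_\rho(g_u)$. By (1), $g_{u^*}=g^*$ on $X_0$. Draw independent $y\sim r$, $x\sim q$ and $b\sim\mathrm{Bernoulli}(\alpha)$, and define
$$\xi(u)=\mathbb 1_S(y)\,\frac{\min(g_u,\rho)(y)}{r(y)}\,a(y)-\frac b\alpha\min\left(1,\frac{\rho(x)}{g_u(x)}\right)a(x).$$
The query point $y$ does not depend on $u$, and the sample $x$ is needed only when $b=1$.

**Lemma 3.3** (Drift, noise and growth). *For every $u\in D$,*
$$\langle\mathbf E\xi(u),u-u^*\rangle\ge4\Delta(u),\qquad \mathbf E\|\xi(u)\|^2\le\frac2\alpha\big(4\Delta(u)+17\zeta\big),$$
$$\|u-u^*\|^2\le56n\Lambda^2\big(\Delta(u)+\zeta\big).$$

*Proof.* The inner product equals $\int_S\min(1,\rho/g_u)(g_u-g^*)\log(g_u/g^*)$. The first bound follows from $(s-t)\log(s/t)\ge4(\sqrt s-\sqrt t)^2$.

On $X_0$ we have $\|a\|^2/r=1/(\alpha\rho)$. Therefore
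$$\mathbf E\|\xi(u)\|^2\le\frac2\alpha\int_{S\cap X_0}\frac{\min(g_u,\rho)^2}{\rho}+\frac2\alpha\mathbf E_q\eta .$$
Lemma 2.2(c) and Lemma 3.2(iii) give the second bound.

For the third, choose an affine function $f$ of $T$ with $f(Z)=u-u^*$. Then $|f|\le2\Lambda$ on $Z$, and $f=\log(g_u/g^*)$ on $X_0\supseteq\{g^*\le\rho\}$. Each set $\{f^2>t\}$ is a disjoint union of two halfspaces. Integrating Lemma 3.2(ii) over $t\in(0,1)$ gives
$$\frac{\|u-u^*\|^2}{4n\Lambda^2}\le\mathbf E_{\hat q_Z}\min(1,f^2)\le2\,\mathbf E_q\min(1,f^2)+2\zeta\le2(7\Delta(u)+\zeta)+2\zeta .$$
The last step uses Lemma 2.2(d) and $q(g^*>\rho)\le\zeta$. $\square$

**Lemma 3.4** (Convergence). *Let $m=\lceil28n\Lambda^2\log n/\alpha\rceil$. Starting from $u_0=0$, set*
$$u_{j+1}=\Pi_D\big(u_j-\tfrac\alpha2\xi_j(u_j)\big),$$
*where $\Pi_D$ is Euclidean projection and the $\xi_j$ are independent copies of $\xi$. If $\hat u$ is chosen uniformly from $u_m,\dots,u_{2m-1}$, then $\mathbf E\Delta(\hat u)\le11\zeta$.*

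*Proof.* Let $d_j=\mathbf E\|u_j-u^*\|^2$. Projection does not increase the distance to $u^*\in D$, so Lemma 3.3 gives
$$d_{j+1}\le d_j-2\alpha\,\mathbf E\Delta(u_j)+9\alpha\zeta\le\left(1-\frac\alpha{28n\Lambda^2}\right)d_j+11\alpha\zeta .$$
Since $d_0\le n\Lambda^2$, the second inequality yields $d_m\le\Lambda^2+308n\Lambda^2\zeta\le309n\Lambda^2\zeta$. Summing the first over $m\le j<2m$ yields
$$\mathbf E\Delta(\hat u)\le\frac{d_m}{2\alpha m}+\frac92\zeta\le11\zeta.\qquad\square$$

### 3.4 THE PROOF OF THEOREM 1.3(a) AND (b)

Draw all $2m$ query points from $r$, submit them as one batch, and run Lemma 3.4. Beyond Lemma 3.1, this uses $2n+2\alpha m$ samples in expectation. By Markov's inequality, with overall probability at least 99% we have $\Delta(\hat u)+q(g^*>\rho)=O(\zeta)$.

For (a), output $\hat p\propto\min(g_{\hat u},\rho)$. Its error is $O(\zeta)$ by Lemma 2.2(a). Taking $n=\widetilde O(k/\epsilon)$ gives the stated bounds.

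For (b), output $\hat p\propto\tilde g:=\min(g_{\hat u},\rho)+\zeta p_0$. The added term moves the square root by at most $\sqrt\zeta$ in $L^2(S)$. So Lemma 2.2(a) still gives $H^2(q,\hat p^S)=O(\zeta)$, and also $\int_S\tilde g\le4$. By Lemma 3.1(b), the ratio $w=q/\hat p^S\le4g^*/(\zeta p_0)$ satisfies
$$\mathbf E_qw\le\zeta Y,\qquad\text{where }Y=4(4/\alpha)^{14\kappa}/\zeta^2 .$$
For $w\le Y$ we have $w\log w-w+1\le(2+\log Y)(\sqrt w-1)^2$. For $w>Y$ the left side is at most $w^2\log Y/Y$. Integrating against $\hat p^S$,
$$\mathrm{KL}(q\|\hat p^S)\le(2+\log Y)H^2(q,\hat p^S)+\zeta\log Y=O\big(\zeta\kappa\log(n/\alpha)\big).$$
Take $n=\widetilde O(\kappa k/\epsilon)$ and recall that $\Lambda=\widetilde O(\kappa)$. $\square$

## 4 LEARNING FINITE FAMILIES IN $R$ ROUNDS

In this section $|\mathcal F|\le e^k$. We first describe what one round achieves for a given cap.

### 4.1 ESTIMATION BELOW A CAP

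**Lemma 4.1** (One round with a given cap). *Let $t\ge1$, and let $\rho>0$ satisfy $\int\rho\le5t/\alpha$. With one batch of at most $m$ queries and $\alpha m/(6t)$ samples in expectation, one can compute $\hat g>0$ such that*
$$\int\hat g\le\frac1\alpha,\qquad\mathbf E\Delta_\rho(\hat g)\le\frac{12t\bar k}{\alpha m},\qquad\text{where }\bar k=k+1+\log\big(1+m\log(1/\alpha)\big).$$

*Proof.* Let $\beta=\alpha/(6t)$ and run $m$ independent trials. Each trial does one of the following.

- With probability $\beta$, it records a sample from $q$ with label $1$.
- With probability $\beta\int\rho$, it queries a point drawn from $\rho/\int\rho$, and records it with label $0$ if it lies in $S$.
- Otherwise it records nothing.

A recorded point has sub-probability density $\beta(g^*+\rho)\mathbb 1_S$. Its label is $1$ with conditional probability $\psi(g^*)$, where $\psi(g)=g/(g+\rho)$.

Let $\mathcal G$ consist of the functions $e^{i/m}p$, for $p\in\mathcal F$ and integers $0\le i\le m\log(1/\alpha)$. Predict the labels by Bayes' rule, with a uniform prior on $\mathcal G$. Let $\psi_j$ be the posterior mean of $\psi(g)$ before trial $j$. The total logarithmic loss exceeds that of any $g\in\mathcal G$ by at most $\log|\mathcal G|$. Some $g\in\mathcal G$ is within a factor $e^{1/m}$ of $g^*$, and the loss is $1$-Lipschitz in $\log g$. So the total loss exceeds that of $g^*$ by at most $\bar k$.

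Define $\hat g$ by $\psi(\hat g)=\frac1m\sum_j\psi_j$. Taking expectations and using convexity of the binary divergence $\mathrm{kl}$,
$$\mathbf E\int_S(g^*+\rho)\,\mathrm{kl}\big(\psi(g^*),\psi(\hat g)\big)\le\frac{\bar k}{\beta m}.$$
Since $\mathrm{kl}(u,v)\ge(\sqrt{u(1-v)}-\sqrt{v(1-u)})^2$, the integrand is at least $\frac\rho{\rho+\hat g}(\sqrt{\hat g}-\sqrt{g^*})^2$. This is at least half the integrand of $\Delta_\rho(\hat g)$, which proves the error bound.

Finally, $\psi$ is concave and increasing, so $\hat g$ lies below a convex combination of members of $\mathcal G$. Hence $\int\hat g\le1/\alpha$. $\square$

### 4.2 THE PROOF OF THEOREM 1.5(a)

For a parameter $B\ge1$, put $M=B^{F_{R+2}}$ and $t_j=B^{F_{R+1-j}}$ for $0\le j\le R$. Then
$$t_0t_1=M,\qquad t_{j-1}=t_jt_{j+1}\ \ (1\le j<R),\qquad t_{R-1}=t_R=B .$$
Choose $m=\widetilde O(kM/\alpha)$ so that $12\bar k/(\alpha m)\le1/M$. Let $U_0$ be the whole domain and let $\hat g_0=0$. Round $j$ proceeds as follows.

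1. Obtain $r_j$ from Lemma 2.3, with $\mathcal M=\mathcal F$, $\eta=\mathbb 1_{U_{j-1}}/t_j$ and $\lceil kM/B\rceil$ fresh samples.
2. Obtain $\hat g_j$ from Lemma 4.1, with $t=t_j$ and the cap $\rho_j=t_jr_j/\alpha+4\hat g_{j-1}$.
3. Set $U_j=\{\hat g_j>4\rho_j\}$.

The output is $\hat p\propto\min(\hat g_R,\rho_R)$.

Let $v_j=\mathbf E\,q(g^*>\rho_j)$, and let $E_j$ be the event of Lemma 2.2(b) for $(\hat g_j,\rho_j)$. Lemma 4.1 gives $\mathbf E\,q(E_j)\le16t_j/M$. From the definitions,
$$U_j\subseteq\{g^*>\rho_j\}\cup E_j,\qquad \{g^*>\rho_{j+1}\}\subseteq E_j\cup\big(U_j\cap\{p^*>t_{j+1}r_{j+1}\}\big).$$
For the second inclusion, note that $g^*>\rho_{j+1}$ implies both $\hat g_j<g^*/4$ and $p^*>t_{j+1}r_{j+1}$. Lemma 2.3 now gives
$$v_{j+1}\le\frac{16t_j}M+\frac2{t_{j+1}}\left(v_j+\frac{16t_j}M\right)+\frac{2B}M\le\frac{50t_j}M+\frac{2v_j}{t_{j+1}} .$$
It also gives $v_1\le2/t_1+2B/M\le4t_0/M$. By induction, $v_j\le(27\cdot2^j-50)\,t_{j-1}/M$.

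By Lemma 2.2(a), the expected error is $O(2^RB/M)$. Choose $B$ so that $M/B=C2^R/\epsilon$, and apply Markov's inequality. Then $M=(C2^R/\epsilon)^{e_R}$. The learner uses $\widetilde O(R4^Rk/(\alpha\epsilon^{e_R}))$ queries and $\widetilde O(R2^Rk/\epsilon)$ samples.

Once $F_{R+2}\ge1+\log(1/\epsilon)$ we have $\epsilon^{-e_R}\le e/\epsilon$, and further rounds may be left unused. So we may assume $4^R=\mathrm{polylog}(1/\epsilon)$. $\square$

## A RANDOM SURVIVAL SETS

Let $p$ be a Lebesgue density on $\mathbb R^d$. Let $s:\mathbb R^d\to[0,1]$ be almost everywhere continuous with $\int ps>0$, and put $\bar q=ps/\int ps$. In the *soft model*, samples come from $\bar q$, and a query at $x$ returns an independent $\mathrm{Bernoulli}(s(x))$ bit.

To obtain an actual set, divide $\mathbb R^d$ into cubes of side $h$. Let $s_h$ equal, on each cube, the value of $s$ at its center. Put each cube in $S$ independently with probability $s_h$.

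**Lemma A.1** (Soft truncation). *As $h\to0$, the following hold.*

*(a) $p(S\cap E)\to\int_Eps$ in probability, for each measurable $E$.*

*(b) Any procedure that uses a bounded number of samples from $p^S$ and queries to $S$ can be simulated in the soft model, up to $o(1)$ in total variation. The simulation does not need to know $p$ or $s$, and uses no more samples, queries or rounds.*

*(c) $\sup_E|p^S(E)-\bar q(E)|\to0$ in probability, where $E$ ranges over halfspaces of $\mathbb R^d$.*

*Proof.* (a) The mean converges by dominated convergence. The variance is at most the largest $p$-mass of a cube, which tends to zero.

(b) Draw all $n$ samples first. Compare their joint law with $S$ to a second law, in which the samples come from $ps_h/\int ps_h$, their cubes are forced into $S$, and all other cubes are chosen as before. When the samples lie in distinct cubes, the likelihood ratio is $(\int ps_h/p(S))^n$. Under the second law, the cubes are distinct with probability $1-o(1)$, and this ratio tends to $1$ in probability by (a). So the two laws are $o(1)$-close.

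Under the second law, the samples are $o(1)$-close to $\bar q^n$. A query in a new cube is a soft query at its center, and every other query can be answered from memory.

(c) By Fact 2.1, a large fixed number of samples approximates its own distribution uniformly over halfspaces. By (b), the same samples approximate both $p^S$ and $\bar q$. The confidence can be made arbitrarily close to one by taking more samples. $\square$

Each construction below has finitely many pairs $(p,s)$, all with $\int ps>\alpha$. We send $h\to0$ with all other parameters fixed. Then $(p,S)$ is a valid instance with probability $1-o(1)$.

## B PROOFS OF THEOREM 1.5(b) AND THEOREM 1.3(c)

**Construction.** Define $B\ge1$ and $M=B^{F_{R+2}}$ by $B/M=300\epsilon$, so that $M=(300\epsilon)^{-e_R}$. For $0\le j\le R$, let $u_j$ be the least power of two that is at least $B^{F_{R+2-j}}/M$. Let $u_{R+1}=u_R/2$. Then $u_0=1$ and $300\epsilon\le u_R<600\epsilon$. The Fibonacci recurrence gives
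$$u_ju_{j+1}/u_{j-1}\le4/M\qquad(1\le j\le R).\tag{2}$$

The domain $[0,G)$ consists of $G=\lfloor k/\log(1/\epsilon)\rfloor$ unit blocks. In each block, independently, choose a uniformly random chain of dyadic intervals $I_0\supseteq\dots\supseteq I_{R+1}$ with $|I_j|=u_j$. With $\beta=(R+3)\alpha\le1$, define
$$s=\beta u_j\ \text{ on }I_j\setminus I_{j+1}\quad(0\le j\le R),\qquad s=\beta u_R/4\ \text{ on }I_{R+1},\qquad p^*\propto1/s .$$

There are $(2/u_R)^G\le e^k$ possible densities. Up to a constant, each log-density is a combination of $G(R+1)$ indicators of dyadic intervals. The integral of $\beta/s$ over a block is at most $R+5/2$, so $\int p^*s>\alpha$. The distribution $\bar q$ is uniform for every choice of chains, so soft samples carry no information.

**A learner recovers most of the last bits.** After the learner finishes, give a decoder the interval $I_R$ of each block. The decoder draws enough fresh samples that, in any given block, both halves of $I_R$ are hit with probability at least $0.99$. It evaluates $\hat p$ at the first sample in each half, and guesses that $I_{R+1}$ is the half with the larger value.

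Suppose $H^2(q,\hat p^S)\le\epsilon$. Then the set where $\hat p^S/q\notin(1/2,2)$ has $q$-mass at most $12\epsilon$. Since $p^*$ is four times larger on $I_{R+1}$ than on the other half, the guess is right whenever both samples avoid this set. Each half has $q$-mass $(1+o(1))u_R/(2G)$, so the set spoils at most $(0.08+o(1))G$ blocks in expectation. By Lemma A.1(b), the expected fraction of correct guesses in the soft model exceeds $0.8$.

**Few queries do not.** Suppose the learner makes $m$ queries, and fix a block. Consider a modified experiment in which every round-$j$ query in this block's $I_j$ succeeds with probability $\beta u_j$. In it, the answers through round $j$ depend on the block's chain only through $I_1,\dots,I_j$. This has two consequences.

- The decoder's guess in this block is correct with probability at most $1/2$.
- Given the queries of round $j$ and the interval $I_{j-1}$, the interval $I_{j+1}$ is uniform within $I_{j-1}$.

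Couple the modified experiment to the soft model by using the same uniform random variable for each answer. The two rules can disagree on a round-$j$ query only if it lies in $I_{j+1}$, and then with probability at most $\beta u_j$. By (2), each successive query to the block in the modified experiment causes a disagreement with probability at most $4\beta/M$.

Let $m_0=10m/G$. In the soft model, the probability that the block receives at most $m_0$ queries and is guessed correctly is therefore at most $1/2+4\beta m_0/M$. At most $G/10$ blocks receive more than $m_0$ queries. Averaging over blocks,
$$0.8\le\frac12+\frac1{10}+\frac{40\beta m}{GM}.$$
Thus $m\ge GM/(200\beta)$, which proves Theorem 1.5(b).

**Unlimited rounds.** Use the construction for $R=1$, but take $G=\lfloor k/2\rfloor$ and fix each $I_1$ in advance. All the densities lie in the exponential family whose statistics are the indicators of the $2G$ halves of these intervals. In the modified experiment, queries in $I_1$ succeed with probability $\beta u_1$ in every round. Each query now causes a disagreement with probability at most $\beta u_1=O(\alpha\epsilon)$. The same averaging gives $m=\Omega(k/(\alpha\epsilon))$, which proves Theorem 1.3(c). $\square$

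## C PROOF OF THEOREM 1.4

### C.1 THE UPPER BOUND

Let $\mu=\mathbf E_qx$ and $t=\sqrt{2\log(1/\alpha)}$. Since $q\le p^*/\alpha$, we have
$$\mathbf E_qe^{\langle u,x-\theta^*\rangle}\le e^{\|u\|^2/2}/\alpha\ \text{ for all }u,\qquad \mathbf E_qe^{\|x-\theta^*\|^2/4}\le2^{k/2}/\alpha .$$
By Jensen's inequality, $\|\mu-\theta^*\|\le t$ and $\mathbf E_q\|x-\theta^*\|^2=O(k+t^2)$. So with the stated number of samples, the sample mean satisfies $\|\hat\mu-\mu\|\le\epsilon/(t+1)$ with probability at least $0.999$. The ball $\mathcal B$ of radius $t+1$ around $\hat\mu$ then contains $\theta^*$.

Define $K=\alpha^{-3-o(1)}$ by
$$\log K=\tfrac12(t+1)^2+(t+1)\sqrt{2\log(1/(\alpha\epsilon))}.$$
The Gaussian tail bound gives $p_\theta(p_\theta>Kp_{\hat\mu})\le\alpha\epsilon$ for all $\theta\in\mathcal B$. Query $y_1,\dots,y_m\sim p_{\hat\mu}$ and set
$$\hat P(\theta)=\frac1m\sum_i\mathbb 1_S(y_i)\min\left(K,\frac{p_\theta(y_i)}{p_{\hat\mu}(y_i)}\right).$$
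Apply Fact 2.1 to the sets $S\cap\{p_\theta>up_{\hat\mu}\}$, with $\sigma=\epsilon$ and $\gamma=\alpha/K$. This needs $m=k\alpha^{-4-o(1)}$. Integrating over $u\in[0,K]$ gives
$$|\hat P(\theta)-p_\theta(S)|\le3\epsilon\max(\alpha,p_\theta(S))\qquad\text{for all }\theta\in\mathcal B .$$

Let $\hat\theta$ minimize $\frac12\|\theta-\hat\mu\|^2+\log\max(\alpha,\hat P(\theta))$ over $\mathcal B$. This objective is uniformly within $O(\epsilon)$ of
$$\tfrac12\|\theta-\mu\|^2+\log\max(\alpha,p_\theta(S)).$$
Up to an additive constant, the latter is an upper bound on $\mathrm{KL}(q\|p_\theta^S)$, with equality at $\theta^*$. Hence $H^2(q,p^S_{\hat\theta})\le\mathrm{KL}(q\|p^S_{\hat\theta})=O(\epsilon)$. Rescaling $\epsilon$ proves (a). $\square$

### C.2 THE LOWER BOUND

The data will lie in a slab too thin to reveal the sign of one coordinate of $\theta^*$. A hypothesis with the wrong sign will put too much mass on a remote part of $S$, whose direction the samples do not reveal.

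**Construction.** Fix a small $\delta\in(0,1/10]$. Define $t$ by $\alpha=e^{-(1/2+2\delta)t^2}$, and let $\tau=e^{-\delta^2t^2/4}$. Choose $C$ so that $d:=k-1\ge(2t+1)^2/\delta$, and choose $c$ so that $\alpha^{-c}=\tau^{-1/2}$.

Draw $v\in\{\pm d^{-1/2}\}^d$ and $b\in\{\pm1\}$ uniformly, and set $\theta^*=(tv,b\delta t)$. Write $x=(x',x_0)\in\mathbb R^d\times\mathbb R$, and put $y=\langle v,x'\rangle$ and $x^\perp=x'-yv$. Define
$$W=\{2t\le y\le2t+1,\ \|x^\perp\|^2\le d\},$$
$$X_1=\{|x_0|\le\tau,\ y\ge-\delta t\},\qquad X_2=W\cap\{bx_0\le-\delta t\}.$$

On $X_1$, let $s=e^{-t(y+\delta t)}$. This cancels the tilt of $p^*$ in the direction $v$, and
$$a_1:=\int_{X_1}p^*s=\exp\left(-\big(\tfrac12+\delta+\tfrac34\delta^2\big)t^2+O(1)\right)>\alpha .$$
For large $t$ we also have $p^*(X_2)\ge\exp(-(\frac12+2\delta^2)t^2-O(t))\ge a_1$. We may therefore let $s$ be constant on $X_2$, with $\int_{X_2}p^*s=\tau a_1$. Elsewhere let $s=0$. Then $\bar q(X_2)=\tau/(1+\tau)$, and
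$$d_{\mathrm{TV}}(\bar q,q_0)=O(t\tau),\qquad\text{where }q_0=\mathcal N(0,I_d)\otimes\mathrm{Unif}[-\tau,\tau].\tag{3}$$
By Lemma A.1(c), we may assume that $q$ and $\bar q$ differ by at most $\tau/10$ on halfspaces.

**A proper learner recovers $b$.** Suppose $H^2(q,p_{\hat\theta}^S)\le1/100$. On $S$, the function $f=\log(p_{\hat\theta}^S/q)$ is affine:
$$f(x)=f(0)+\langle w,x'\rangle+(\hat\theta_0-b\delta t)x_0 .$$
The Hellinger bound gives $q(|f|>1)\le0.07$, so $q_0(|f|\le1)\ge0.9$ for large $t$. Since $q_0$ is symmetric, some $x$ has $|f(x)|\le1$ and $|f(-x)|\le1$. Thus $|f(0)|\le1$. Also $0.9\le q_0(|f|\le1)\le2/(\sqrt{2\pi}\|w\|)$, so $\|w\|\le1$.

Now suppose $b\hat\theta_0\le0$. On the part of $X_2$ where $\langle w,x^\perp\rangle\ge0$, we have $f\ge\delta^2t^2-2t-2$. By symmetry this part carries at least half of $\bar q(X_2)$. So the halfspace $\{f\ge\delta^2t^2-2t-2\}$ has $q$-mass at least $\tau/3$, and
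$$1=\mathbf E_qe^f\ge\tfrac13\exp\left(\tfrac34\delta^2t^2-2t-2\right).$$
This is false for large $t$. Hence the sign of $\hat\theta_0$ equals $b$ with probability at least $0.99-o(1)$.

**One round does not reveal $b$.** Pass to the soft model. By (3), replacing the at most $\tau^{-1/2}$ samples by samples from $q_0$ changes all probabilities by $o(1)$. The single batch of queries is then independent of $(v,b)$.

A point of $W$ has $\|x'\|^2\le(1+\delta)d$ and $\langle v,x'\rangle\ge2t$. By Hoeffding's inequality, a fixed query lies in $W$ with probability at most $e^{-2t^2/(1+\delta)}$. If no query lies in $W$, the answers do not depend on $b$. Therefore $m$ queries must satisfy
$$0.99-o(1)\le\tfrac12+me^{-2t^2/(1+\delta)} .$$
This gives $m\ge0.4\,\alpha^{-4/((1+\delta)(1+4\delta))}$. Choosing $\delta$ small in terms of $\gamma$ proves (b). $\square$
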